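\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs,stmaryrd,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\grad}{grad}
\newcommand{\nnabla}{\nabla\!\!\!\!\nabla}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\BW}{\mathscr{B}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Tan}{\mathrm{Tan}}

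\begin{document}

\title{Bregman-Wasserstein geometry: a proof via linear functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kainth, Rankin and Wong showed that optimal transport with a Bregman cost equips the space of probability measures with a dualistic geometry. We give a simpler proof of their theorem. The connections are characterized by one identity, which says that the Hessian of a linear functional is the integral of the Hessian of its integrand. Absence of torsion and conjugacy are two readings of this identity. The relation between the primal and dual curvatures then follows without computing either curvature. The expansions of the divergence and the generalized Pythagorean inequality are obtained without Brenier's theorem, the latter for arbitrary probability measures. We also correct a sign in the cubic expansion.
\end{abstract}

\maketitle

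\section{Introduction} \label{sec:intro}
In {\it information geometry} \cite{AN00}, a divergence on a manifold gives rise to a Riemannian metric and two conjugate affine connections. The model case is a {\it Bregman divergence} $\B$ on a $d$-dimensional manifold $\M$, whose connections $\nabla$ and $\nabla^*$ are flat. Taking $\B$ as a transport cost gives the {\it Bregman-Wasserstein divergence}
\begin{equation} \label{eq:BW}
\BW(\mu,\nu) := \inf_{\pi} \int_{\M\times\M} \B(p,q)\,\dd\pi(p,q),
\end{equation}
where $\pi$ runs over the couplings of the probability measures $\mu$ and $\nu$. Kainth, Rankin and Wong \cite{KRW} showed that $\BW$ has a dualistic geometry of its own. It consists of Otto's metric $\fg$ and two connections $\nnabla,\nnabla^*$ on a space $\cP^\infty(\M)$ of regular measures.

Their main result is the following. It is Theorem 1.1 in the early version \cite{RW}, and is divided among Proposition 4.3 and Theorems 4.5, 4.8, 4.11 and 4.13 in \cite{KRW}. Definitions and precise statements are in Section \ref{sec:geometry}, where we work under the regularity convention of those papers.

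\begin{theorem}[Bregman-Wasserstein geometry] \label{thm:main} { \ }
\begin{itemize}
\item[(i)] Put $\fT(V) := \fg(\nnabla^*_VV-\nnabla_VV,V)$. Along a primal displacement interpolation $(\mu_t)$ and a dual displacement interpolation $(\nu_t)$,
\begin{align*}
\BW(\mu_t,\mu_0) &= \tfrac{t^2}{2}\,\fg(\dot\mu_0,\dot\mu_0) + \tfrac{t^3}{6}\,\fT(\dot\mu_0) + O(t^4),\\
\BW(\nu_0,\nu_t) &= \tfrac{t^2}{2}\,\fg(\dot\nu_0,\dot\nu_0) - \tfrac{t^3}{6}\,\fT(\dot\nu_0) + O(t^4).
\end{align*}
\item[(ii)] The connections $\nnabla$ and $\nnabla^*$ have no torsion, they are $\fg$-conjugate, and their mean is the Levi-Civita connection of $\fg$.
\item[(iii)] The particle velocity field of a primal (dual) displacement interpolation solves the primal (dual) geodesic equation.
\item[(iv)] The sectional curvatures satisfy $\fK(U,V)=\fK^*(V,U)$. If $d=1$, both curvature tensors vanish.
\end{itemize}
\end{theorem}

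In this paper we give a simpler, self-contained proof of Theorem \ref{thm:main}. The only functionals we differentiate along vector fields are the {\it linear functionals} $F_a(\mu)=\int a\,\dd\mu$. The main step is to characterize the primal connection by
\begin{equation} \label{eq:intro.key}
UVF_a = (\nnabla_UV)F_a + \int_\M H_a(U,V)\,\dd\mu,
\end{equation}
where $H_a$ is the ordinary Hessian of $a$ in the primal coordinates. Since $H_a$ is symmetric, $\nnabla$ has no torsion. Since $H_a$ is also the $\nabla^*$-derivative of $\grad a$, the same equation is the conjugacy relation. Moreover, \eqref{eq:intro.key} makes sense for the non-gradient fields that occur in second covariant derivatives. Conjugacy can therefore be applied twice, which gives (iv). Table \ref{tab:comparison} lists what is saved.

\begin{table}[t]
\small
\begin{tabular}{|p{2.2cm}|p{5.3cm}|p{3.7cm}|} \hline
{\bf Step} & {\bf Proof in \cite{KRW}} & {\bf This paper} \\ \hline
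Optimal maps & Reduction to quadratic cost and Brenier's theorem & Tangent plane inequality \\ \hline
Torsion & Second variation of the density, integration by parts, comparison with the Levi-Civita connection & Identity \eqref{eq:intro.key} \\ \hline
Conjugacy & A separate variation of the density & Identity \eqref{eq:intro.key} \\ \hline
Expansions & One argument for each order, Christoffel symbols & One Taylor expansion \\ \hline
Curvature & A five-term formula for each curvature tensor, and an exchange identity for normal projections & Conjugacy, applied twice \\ \hline
\end{tabular}
\medskip
\caption{\footnotesize The ingredients of the two proofs.} \label{tab:comparison}
\end{table}

Our formulation differs from the printed one in three places.
\begin{itemize}
\item[(a)] In \cite{KRW,RW} the cubic term of the dual expansion has a plus sign. The correct sign is minus.
\item[(b)] The formula defining the connections in \cite{KRW} is used here for gradient fields only. This is the case treated in the proof of \cite[Theorem 4.5]{KRW}.
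\item[(c)] In (iii) we specify that the velocity field is that of the particles, as it is in the proof of \cite[Theorem 4.11]{KRW}.
\end{itemize}
In each case the alternative statement is false, as we show in Appendix \ref{sec:examples}.

\subsection{Outline}
In Section \ref{sec:divergence} we set up the Bregman manifold and prove the one fact about optimal transport that we need (Lemma \ref{lem:optimal}). In Section \ref{sec:interpolations} we apply it to displacement interpolations. This also yields the generalized Pythagorean inequality \cite[Theorem 3.6]{KRW}, without the absolute continuity assumed there. In Section \ref{sec:geometry} we establish \eqref{eq:intro.key} (Lemma \ref{lem:key}) and deduce Theorem \ref{thm:main}. Section \ref{sec:conclusion} contains closing remarks. The proof does not depend on the appendix.

\subsection{Related literature}
Transport with Bregman costs was considered before \cite{KRW,RW}, for instance in \cite{CJ07,GHY17}. The metric $\fg$ is due to Otto \cite{O01}. Its Levi-Civita connection and curvature were computed by Lott \cite{L08}, whose calculations are the model for \cite{KRW}; see also \cite{DF21}. A different conjugate pair for $\fg$, containing the mixture connection, is studied in \cite{AS25}.

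Several of our ingredients are known. Lott regards the functionals $F_a$ as coordinates, and checks the Jacobi identity for a Poisson bracket on them \cite[Sections 2 and 6]{L08}. For the Levi-Civita connection, \eqref{eq:intro.key} is the formula for the Hessian of a potential energy in Otto's calculus \cite{OV00}. Deriving the duality of curvatures from conjugacy is classical in finite dimensions \cite[Chapter 3]{AN00}. The truncation in Lemma \ref{lem:optimal} is that of Schachermayer and Teichmann \cite{ST09}. From \cite{KRW} we keep the short argument for (iii), and the plan of integrating the pointwise Pythagorean identity.

The work closest in method is that of Dello Schiavo and Pinamonti \cite{DP26}. They compute brackets algebraically on functions of the $F_a$, and lift any affine connection on a closed manifold. Their connections act on all vector fields, without projecting onto gradients, and their curvature is the lift of the curvature of the base. This is a different geometry from the projected one in Theorem \ref{thm:main}. Our contribution is to use \eqref{eq:intro.key} as the characterization of the projected connections, so that the projection never has to be differentiated or computed.

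\medskip
\noindent
{\it Notations.} We write $D$ for Euclidean derivatives and $\cP(\M)$ for the Borel probability measures on $\M$. The letters $u,v,w$ denote vector fields on $\M$, and $va$ is the derivative of a function $a$ along $v$. The capitals $U,V,W,Z$ denote vector fields on $\cP^\infty(\M)$.

\section{Bregman-Wasserstein divergence} \label{sec:divergence}

\subsection{Bregman geometry}
Let $\X\subset\R^d$ be open and convex. Let $\Omega:\X\to\R$ be smooth with $D^2\Omega>0$, and suppose that $\Y:=D\Omega(\X)$ is convex. The Legendre transform $\Omega^*$ is smooth on $\Y$, and $D\Omega^*=(D\Omega)^{-1}$. The {\it Bregman manifold} $\M$ is a copy of $\X$ with the two global charts $x$ and $y=D\Omega(x)$. Through these charts we regard functions on $\X$ or $\Y$ as functions on $\M$. The Bregman divergence is
\[
\B(p,q) := \Omega(x_p)+\Omega^*(y_q)-x_p\cdot y_q = \Omega(x_p)-\Omega(x_q)-y_q\cdot(x_p-x_q) \geq 0.
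\]
Expanding the first expression gives the three-point identity
\begin{equation} \label{eq:three.point}
\B(q,r) = \B(q,p)+\B(p,r)-(x_q-x_p)\cdot(y_r-y_p).
\end{equation}

A tangent vector $v$ has components $v^\X$ and $v^\Y=D^2\Omega(x)\,v^\X$ in the two charts. The Hessian metric and its gradient are given by
\begin{equation} \label{eq:metric}
g(u,v)=u^\X\cdot v^\Y, \qquad (\grad a)^\Y=D_xa, \qquad (\grad a)^\X=D_ya.
\end{equation}
Exchanging $(x,\Omega)$ with $(y,\Omega^*)$ preserves $g$ and reverses the arguments of $\B$ and $\BW$. We call this symmetry {\it duality}, and we prove only one of each pair of dual statements.

\subsection{Optimality of convex gradients}
The transport maps below are given explicitly, so we need no existence theorem. It is enough to check that they are optimal.

\begin{lemma}[Optimality] \label{lem:optimal}
Let $f$ be smooth on an open convex set $\mathcal{C}\subset\X$, with $D^2f>0$ and $Df(\mathcal{C})\subset\Y$. Define $S$ by $y_{S(p)}=Df(x_p)$. For every $\mu\in\cP(\M)$ concentrated on $\{x\in\mathcal{C}\}$,
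\[
\BW(\mu,S_\#\mu)=\int \B(p,S(p))\,\dd\mu(p) \in [0,\infty].
\]
\end{lemma}
\begin{proof}
The map $S$ is a diffeomorphism onto its image. Hence any coupling of $\mu$ and $S_\#\mu$ is the law of a pair $(P,S(Q))$ in which $P$ and $Q$ both have law $\mu$. Put $\psi=f-\Omega$. The inequality $f(x_P)\geq f(x_Q)+Df(x_Q)\cdot(x_P-x_Q)$ reads
\begin{equation} \label{eq:tangent.plane}
\B(P,S(Q)) \geq \B(Q,S(Q))+\Delta, \qquad \Delta:=\psi(Q)-\psi(P).
\end{equation}
We may assume that the coupling has finite cost, so that $\E\Delta^+<\infty$. Define $\Delta_n$ like $\Delta$, with $\psi$ truncated at $\pm n$. Then $\E\Delta_n=0$ and $\Delta_n^\pm\uparrow\Delta^\pm$, so $\E\Delta=0$. Now take expectations in \eqref{eq:tangent.plane}.
\end{proof}

\section{Primal and dual displacement interpolations} \label{sec:interpolations}

\subsection{Definition and transport cost}
Let $h:\Y\to\R$ and $f:\X\to\R$ be smooth and convex, with $Dh(\Y)\subset\X$ and $Df(\X)\subset\Y$. Set
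\[
v:=\grad(h-\Omega^*), \qquad w:=\grad(f-\Omega).
\]
For $0\leq t\leq1$, define $T_t,S_t:\M\to\M$ by
\begin{equation} \label{eq:maps}
\begin{split}
x_{T_t(p)} &= (1-t)D\Omega^*(y_p)+tDh(y_p) = x_p+t\,v^\X(p),\\
y_{S_t(p)} &= (1-t)D\Omega(x_p)+tDf(x_p) = y_p+t\,w^\Y(p).
\end{split}
\end{equation}

\begin{definition}[Displacement interpolations \cite{KRW}] \label{def:interpolations}
The {\it primal} and {\it dual displacement interpolations} starting from $\mu\in\cP(\M)$ are the curves $\mu_t:=(T_t)_\#\mu$ and $\nu_t:=(S_t)_\#\mu$.
\end{definition}

For $t<1$, the functions $(1-t)\Omega^*+th$ and $(1-t)\Omega+tf$ have positive definite Hessians. So Lemma \ref{lem:optimal} and its dual give
\begin{equation} \label{eq:costs}
\BW(\mu_t,\mu)=\int\B(T_t(p),p)\,\dd\mu, \qquad \BW(\mu,\nu_t)=\int\B(p,S_t(p))\,\dd\mu.
\end{equation}

\subsection{Generalized Pythagorean inequality}
Write $\fg(\dot\mu_0,\dot\nu_0):=\int g(v,w)\,\dd\mu$ for Otto's inner product of the initial velocities.

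\begin{theorem}[Generalized Pythagorean inequality] \label{thm:Pyth}
For every $\mu\in\cP(\M)$ and $0\leq t<1$,
\[
\BW(\mu_t,\nu_t) \leq \BW(\mu_t,\mu)+\BW(\mu,\nu_t)-t^2\fg(\dot\mu_0,\dot\nu_0),
\]
provided the right side is defined as an extended real number. If $d=1$, the two sides are equal.
\end{theorem}
\begin{proof}
By \eqref{eq:costs}, \eqref{eq:three.point} and \eqref{eq:metric}, the right side is $\int\B(T_t(p),S_t(p))\,\dd\mu$. This is the cost of a coupling of $\mu_t$ and $\nu_t$, which proves the inequality.

If $d=1$, both $x_{T_t(p)}$ and $y_{S_t(p)}$ have positive derivative with respect to $x_p$. Thus $y_{S_t(p)}=k'(x_{T_t(p)})$ for a smooth function $k$ on an open interval with $k''>0$. By Lemma \ref{lem:optimal}, the coupling is optimal.
\end{proof}

\section{Bregman-Wasserstein geometry} \label{sec:geometry}
We first record the product rule on $\M$ and recall Otto's formalism. Theorem \ref{thm:main} is proved in Sections \ref{sec:dualistic} and \ref{sec:curvature}.

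\subsection{Dualistic geometry of the base}
The {\it primal} and {\it dual connections} differentiate components in the two charts:
\[
(\nabla_uv)^\X:=u(v^\X), \qquad (\nabla^*_uv)^\Y:=u(v^\Y).
\]
They are flat and torsion-free, and duality exchanges them. By \eqref{eq:metric} their mean $\overline\nabla$ preserves $g$, so it is the Levi-Civita connection.

For a smooth function $a$, let $H_a(u,v):=u^\X\cdot D_x^2a\,v^\X$, which is symmetric in $u$ and $v$. Differentiate $va=v^\X\cdot D_xa$ along $u$, and recall that $D_xa=(\grad a)^\Y$. This gives
\begin{equation} \label{eq:base}
uva=(\nabla_uv)a+H_a(u,v), \qquad H_a(u,v)=g(v,\nabla_u^*\grad a).
\end{equation}
Neither identity involves derivatives of $u$, and the second involves none of $v$. Similarly, differentiating $v^\Y=D^2\Omega\,v^\X$ along $v$ gives
\begin{equation} \label{eq:cubic}
g(\nabla_v^*v-\nabla_vv,v)=D^3\Omega(v^\X,v^\X,v^\X).
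\end{equation}

\subsection{Otto's metric and linear functionals} \label{sec:Otto}
The tangent space $\Tan_\mu$ at $\mu=\rho\,\dd\mathrm{vol}$ is the closure of $\{\grad a: a\in C_c^\infty(\M)\}$ in $L^2(\mu)$. Let $\Pi_\mu$ be the orthogonal projection onto it. {\it Otto's metric} is $\fg(\xi,\eta):=\int g(\xi,\eta)\,\dd\mu$ for $\xi,\eta\in\Tan_\mu$. A vector $\xi\in\Tan_\mu$ acts on functionals by differentiation in the direction $-\divg(\rho\xi)$.

\medskip
\noindent
{\it Regularity convention.} As in \cite[Section 4.2]{KRW}, the measures in $\cP^\infty(\M)$ have smooth positive densities. They are assumed to decay so fast, relative to the smooth functions and fields under consideration, that the integrals converge, may be differentiated under the integral sign, and produce no boundary terms. We use the last assumption only in the following form: for the functions $a$ that occur, $\grad a\in\Tan_\mu$, and $F_a(\mu):=\int a\,\dd\mu$ satisfies
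\begin{equation} \label{eq:action}
\xi F_a=\int\xi a\,\dd\mu=\fg(\xi,\grad a), \qquad \xi\in\Tan_\mu.
\end{equation}

By \eqref{eq:action}, a tangent vector is determined by its action on linear functionals. The {\it lift} of a smooth field $v$ on $\M$ is the vector field $\V_v:\mu\mapsto\Pi_\mu v$. If $v$ is a gradient, so that $\Pi_\mu v=v$, we call $\V_v$ a {\it gradient lift}. Since $v-\Pi_\mu v$ is orthogonal to $\grad a$, we have
\begin{equation} \label{eq:closed}
\V_vF_a=F_{va}.
\end{equation}
So lifts send linear functionals to linear functionals. Applying \eqref{eq:closed} twice gives $(\V_u\V_v-\V_v\V_u)F_a=F_{[u,v]a}$, which identifies the Lie bracket:
\begin{equation} \label{eq:bracket}
\llbracket\V_u,\V_v\rrbracket=\V_{[u,v]}.
\end{equation}

\subsection{Generalized dualistic structure} \label{sec:dualistic}
Integrating $H_a$ gives a symmetric tensor on $\cP^\infty(\M)$:
\[
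\fH_a(\xi,\eta):=\int H_a(\xi,\eta)\,\dd\mu, \qquad \xi,\eta\in\Tan_\mu.
\]

\begin{lemma}[Hessian identity] \label{lem:key}
Let $U=\V_u$ and $V=\V_v$, where $u$ or $v$ is a gradient. There is exactly one vector field $\nnabla_UV$ such that
\begin{equation} \label{eq:key}
UVF_a=(\nnabla_UV)F_a+\fH_a(U,V) \qquad\text{for all } a.
\end{equation}
If $v$ is a gradient, its value at $\mu$ is
\begin{equation} \label{eq:explicit}
\nnabla_UV=\Pi_\mu(\nabla_{\xi}v), \qquad \xi=\Pi_\mu u.
\end{equation}
\end{lemma}
\begin{proof}
Uniqueness follows from \eqref{eq:action}. If $v$ is a gradient, then \eqref{eq:closed}, \eqref{eq:action} and \eqref{eq:base} give, at $\mu$,
\[
UVF_a=\int\xi va\,\dd\mu=\int(\nabla_\xi v)a\,\dd\mu+\fH_a(\xi,v).
\]
So \eqref{eq:explicit} solves \eqref{eq:key}. If $u$ is a gradient, then $\nnabla_VU$ exists by the first case, and $\nnabla_VU+\V_{[u,v]}$ solves \eqref{eq:key} by \eqref{eq:bracket} and the symmetry of $\fH_a$.
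\end{proof}

The dual of Lemma \ref{lem:key} defines $\nnabla^*_UV$. When $u$ and $v$ are both gradients, \eqref{eq:explicit} becomes
\begin{equation} \label{eq:KRW}
\nnabla_{\V_u}\V_v=\V_{\nabla_uv}, \qquad \nnabla^*_{\V_u}\V_v=\V_{\nabla^*_uv}.
\end{equation}
These are the connections of \cite[Definition 4.4]{KRW}. Lott's Levi-Civita connection is $\overline{\nnabla}_{\V_u}\V_v:=\V_{\overline\nabla_uv}$.

\begin{theorem}[Dualistic structure] \label{thm:dualistic}
Let $U,V$ be as in Lemma \ref{lem:key}, and let $W$ be a gradient lift. Then
\begin{gather}
\nnabla_UV-\nnabla_VU=\llbracket U,V\rrbracket, \label{eq:torsion}\\
U\fg(V,W)=\fg(\nnabla_UV,W)+\fg(V,\nnabla_U^*W), \label{eq:conjugate}
\end{gather}
and the same holds with $\nnabla$ and $\nnabla^*$ exchanged. On gradient lifts, $\frac12(\nnabla+\nnabla^*)=\overline{\nnabla}$.
\end{theorem}
\begin{proof}
Antisymmetrizing \eqref{eq:key} in $U$ and $V$ gives \eqref{eq:torsion}.

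For $W=\V_{\grad a}$, equations \eqref{eq:conjugate} and \eqref{eq:key} agree term by term. For the first two terms this is \eqref{eq:action}. For the third, let $\xi,\eta$ be the values of $U,V$ at $\mu$. By \eqref{eq:base} and the dual of \eqref{eq:explicit},
\[
\fH_a(U,V)=\int g(\eta,\nabla^*_\xi\grad a)\,\dd\mu=\fg(V,\nnabla^*_UW).
\]
The last assertion follows by averaging \eqref{eq:KRW}.
\end{proof}

\begin{remark} \label{rmk:closed}
The proof of \cite[Theorem 4.5]{KRW} treats smooth fields that lie in $\Tan_\mu$. For such a field $v$, the form $g(v,\cdot)$ is a local $L^2$ limit of exact forms, hence closed. As $\M$ is contractible, $v$ is a gradient. So all these fields are covered by Theorem \ref{thm:dualistic}.
\end{remark}

Next we relate the structure to $\BW$. Let $v,w,\mu_t,\nu_t$ be as in Section \ref{sec:interpolations}, with $\mu\in\cP^\infty(\M)$. By \eqref{eq:maps}, the derivative of $F_a(\mu_t)=\int a\circ T_t\,\dd\mu$ at $t=0$ is $F_{va}(\mu)$. Hence $\dot\mu_0=\V_v$, and likewise $\dot\nu_0=\V_w$.

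\begin{theorem}[Third order expansion] \label{thm:expansion}
With $\fT(V):=\fg(\nnabla_V^*V-\nnabla_VV,V)$ and $\fg$ evaluated at $\mu$, we have as $t\downarrow0$
\begin{align*}
\BW(\mu_t,\mu) &= \tfrac{t^2}{2}\,\fg(\V_v,\V_v)+\tfrac{t^3}{6}\,\fT(\V_v)+O(t^4),\\
\BW(\mu,\nu_t) &= \tfrac{t^2}{2}\,\fg(\V_w,\V_w)-\tfrac{t^3}{6}\,\fT(\V_w)+O(t^4).
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{eq:costs} and Taylor's formula,
\begin{align*}
\BW(\mu_t,\mu) &= \int\big[\Omega(x+tv^\X)-\Omega(x)-tD\Omega(x)\cdot v^\X\big]\dd\mu\\
&= \frac{t^2}{2}\int g(v,v)\,\dd\mu+\frac{t^3}{6}\int D^3\Omega(v^\X,v^\X,v^\X)\,\dd\mu+O(t^4).
\end{align*}
The last integral is $\fT(\V_v)$ by \eqref{eq:cubic} and \eqref{eq:KRW}, since $v\in\Tan_\mu$. Duality exchanges $\nnabla$ and $\nnabla^*$, so it changes the sign of $\fT$ and gives the second expansion.
\end{proof}

\subsection{Geodesics and curvature} \label{sec:curvature}
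Let $(\mu_t)_{0\leq t\leq1}\subset\cP^\infty(\M)$ be a primal displacement interpolation. For $t<1$, the map $T_t$ is a diffeomorphism onto an open set of full $\mu_t$-measure. The same holds for $t=1$: as $T_1$ maps one positive continuous density to another, its Jacobian cannot vanish, and so $D^2h>0$. The {\it particle velocity field} $v_t$ is defined by $v_t\circ T_t=\partial_tT_t$. For a dual interpolation $(\nu_t)\subset\cP^\infty(\M)$ it is defined by $w_t\circ S_t=\partial_tS_t$.

\begin{theorem}[Geodesic equations] \label{thm:geodesic}
We have $\dot\mu_t=\V_{v_t}$ and $\V_{\partial_tv_t}+\V_{\nabla_{v_t}v_t}=0$ at $\mu_t$. Dually, $\dot\nu_t=\V_{w_t}$ and $\V_{\partial_tw_t}+\V_{\nabla^*_{w_t}w_t}=0$ at $\nu_t$.
\end{theorem}
\begin{proof}
Differentiating $F_a(\mu_t)=\int a\circ T_t\,\dd\mu$ in $t$ gives $F_{v_ta}(\mu_t)$, so $\dot\mu_t=\V_{v_t}$. By \eqref{eq:maps} we have $v_t^\X\circ T_t=v^\X$. Differentiating this in $t$ gives $\partial_tv_t+\nabla_{v_t}v_t=0$.
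\end{proof}

When $v_t\in\Tan_{\mu_t}$, which is the standing assumption of \cite[Section 4.4]{KRW}, the term $\V_{\nabla_{v_t}v_t}$ is $\nnabla_{\V_{v_t}}\V_{v_t}$. Theorem \ref{thm:geodesic} then says that $\dot\mu_t$ is parallel along $\mu_t$. Example \ref{eg:geodesic} shows what can happen otherwise.

We turn to curvature. Let $U,V,W$ be gradient lifts. By \eqref{eq:bracket} and \eqref{eq:KRW}, their brackets and first covariant derivatives are again lifts. Hence Lemma \ref{lem:key} defines every term of
\[
\fR(U,V)W:=\nnabla_U\nnabla_VW-\nnabla_V\nnabla_UW-\nnabla_{\llbracket U,V\rrbracket}W.
\]
This is the tensor computed in \cite[Lemma C.1]{KRW}, where the first two terms are evaluated by \eqref{eq:conjugate} and the third by \eqref{eq:explicit}. For linearly independent $U$ and $V$, the {\it primal sectional curvature} is
\[
\fK(U,V):=\frac{\fg(\fR(U,V)V,U)}{\fg(U,U)\,\fg(V,V)-\fg(U,V)^2}.
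\]
Define $\fR^*$ and $\fK^*$ in the same way from $\nnabla^*$.

\begin{theorem}[Duality of curvatures] \label{thm:curvature}
For gradient lifts $U,V,W,Z$,
\begin{equation} \label{eq:adjoint}
\fg(\fR(U,V)W,Z)+\fg(W,\fR^*(U,V)Z)=0.
\end{equation}
In particular, $\fK(U,V)=\fK^*(V,U)$. If $d=1$, then $\fR=\fR^*=0$.
\end{theorem}
\begin{proof}
Applying \eqref{eq:conjugate} and its dual gives
\begin{align*}
UV\fg(W,Z) &= \fg(\nnabla_U\nnabla_VW,Z)+\fg(W,\nnabla_U^*\nnabla_V^*Z)\\
&\qquad+\big[\fg(\nnabla_VW,\nnabla_U^*Z)+\fg(\nnabla_UW,\nnabla_V^*Z)\big].
\end{align*}
The expression in square brackets is symmetric in $U$ and $V$, so it cancels in $(UV-VU)\fg(W,Z)$. On the other hand, $\fg(W,Z)$ is a linear functional, and \eqref{eq:bracket} and \eqref{eq:conjugate} give
\[
(UV-VU)\fg(W,Z)=\fg(\nnabla_{\llbracket U,V\rrbracket}W,Z)+\fg(W,\nnabla^*_{\llbracket U,V\rrbracket}Z).
\]
Comparing the two expressions proves \eqref{eq:adjoint}. Taking $W=V$ and $Z=U$, we obtain $\fg(\fR(U,V)V,U)=\fg(\fR^*(V,U)U,V)$, that is, $\fK(U,V)=\fK^*(V,U)$.

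If $d=1$, every smooth field on the interval $\M$ is a gradient. So \eqref{eq:KRW} applies to every term, and $\fR(\V_u,\V_v)\V_w$ is the lift of $\nabla_u\nabla_vw-\nabla_v\nabla_uw-\nabla_{[u,v]}w=0$. Dually, $\fR^*=0$.
\end{proof}

Theorems \ref{thm:expansion}, \ref{thm:dualistic}, \ref{thm:geodesic} and \ref{thm:curvature} are parts (i)--(iv) of Theorem \ref{thm:main}, whose proof is now complete.

\begin{remark}[Role of the regularity convention]
Suppose that the fields and their potentials have compact support, and take \eqref{eq:action} as the definition of $\xi F_a$. Then Lemma \ref{lem:key}, Theorem \ref{thm:dualistic} and \eqref{eq:adjoint} need no convention, and their proofs are valid at every $\mu\in\cP(\M)$. Indeed, they use only integrals of bounded tensors against one or two fields in $L^2(\mu)$, and never differentiate a density or $\Pi_\mu$. Flatness for $d=1$ does use the convention, here as in \cite{KRW}, because a primitive of a compactly supported function need not have compact support.
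\end{remark}

\section{Conclusion and future directions} \label{sec:conclusion}
We have derived the Bregman-Wasserstein geometry from the product rule on $\M$ and the tangent plane inequality. Lemma \ref{lem:key}, Theorem \ref{thm:dualistic} and \eqref{eq:adjoint} use only \eqref{eq:base}, its dual, and the symmetry of the Hessians. They therefore hold over any manifold with a conjugate pair of torsion-free connections. We leave two questions open.
\begin{itemize}
\item The sign of $\fK$ for $d\geq2$, raised in \cite[Remark 4.14]{KRW}. Our proof does not evaluate $\fK$, and the explicit formula in \cite{KRW} is the natural tool for this question.
\item A description of the curves whose {\it projected} velocity solves the geodesic equation. By Example \ref{eg:geodesic}, displacement interpolations need not have this property.
\end{itemize}

\appendix
\section{Examples concerning the statement of the theorem} \label{sec:examples}
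The following examples justify points (a), (b) and (c) of the introduction. In each, $\mu$ is the standard Gaussian measure in the primal coordinates.

\begin{example}[The sign of the cubic term]
Let $\X=\R$, $\Omega(x)=e^x$ and $f=2\Omega$. Then $w^\X=1$ and $y_{S_t(p)}=(1+t)y_p$. By \eqref{eq:cubic}, $\fT(\V_w)=m$, where $m:=\int e^x\,\dd\mu>0$. By \eqref{eq:costs},
\[
\BW(\mu,\nu_t)=m\big[(1+t)\log(1+t)-t\big]=m\Big[\frac{t^2}{2}-\frac{t^3}{6}+O(t^4)\Big].
\]
So the cubic term along a dual interpolation is $-\frac{t^3}{6}\fT$, and not $+\frac{t^3}{6}\fT$.
\end{example}

\begin{example}[Non-gradient fields]
Let $\Omega(x)=\frac12|x|^2$ for $x=(\alpha,\beta)\in\R^2$. Take $u=(\beta,\alpha)$, $v=(-\beta,\alpha)$ and $w=(\alpha,0)$. Then $u$ and $w$ are gradients, $\Pi_\mu v=0$, and $\fg(\V_v,\V_w)=F_{-\alpha\beta}$. At $\mu$ we find
\[
\V_u\fg(\V_v,\V_w)=-2, \qquad \fg(\V_{\nabla_uv},\V_w)+\fg(\V_v,\V_{\nabla_u^*w})=-1.
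\]
Thus conjugacy fails if \eqref{eq:KRW} is applied to the non-gradient field $v$. Lemma \ref{lem:key} gives instead $\nnabla_{\V_u}\V_v=(-2\alpha,2\beta)$ at $\mu$, in agreement with \eqref{eq:conjugate}.
\end{example}

\begin{example}[Projected velocities] \label{eg:geodesic}
If $\dot\mu_t=\V_{u_t}$, then \eqref{eq:base} gives
\[
\frac{\dd^2}{\dd t^2}F_a(\mu_t)=\int\big[(\partial_tu_t+\nabla_{u_t}u_t)a+H_a(u_t,u_t)\big]\dd\mu_t.
\]
So the geodesic equation for $u_t$ says that $\frac{\dd^2}{\dd t^2}F_a(\mu_t)=\int H_a(u_t,u_t)\,\dd\mu_t$ for all $a\in C_c^\infty(\M)$. It holds for $u_t=v_t$ by Theorem \ref{thm:geodesic}. We show that it can fail for $\bar v_t:=\Pi_{\mu_t}v_t$.

For $x=(\alpha,\beta)\in\R^2$, let $\Omega(x)=\alpha^2-\sin\alpha+\frac12\beta^2$. Then $I\leq D^2\Omega\leq3I$ and $\Y=\R^2$. Let $s=2\alpha-\cos\alpha+\beta$ be the sum of the two dual coordinates, and let $h=\Omega^*+\frac12s^2$. In primal coordinates, $T_t$ is the bi-Lipschitz diffeomorphism $x\mapsto x+ts(1,1)$.

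Suppose that $\bar v_t$ satisfies the equation at some $t>0$. Then
\[
\int H_a(v_t,v_t)\,\dd\mu_t=\int H_a(\bar v_t,\bar v_t)\,\dd\mu_t, \qquad a\in C_c^\infty(\M).
\]
Take $a(x)=\chi(x/n)\Omega(x)$, where $\chi\in C_c^\infty(\R^2)$ equals $1$ near the origin. As $n\to\infty$, $H_a$ converges boundedly to $H_\Omega=g$. Hence $v_t$ and its projection have the same norm, and so $v_t\in\Tan_{\mu_t}$. By Remark \ref{rmk:closed}, the form $g(v_t,\cdot)=v_t^\X\cdot\dd y$ is closed.

However, its pullback under $T_t$ is $s\,\dd(s\circ T_t)$, where
\[
s\circ T_t=(1+3t)s+\cos\alpha-\cos(\alpha+ts).
\]
The exterior derivative of the pullback is $(\sin(\alpha+ts)-\sin\alpha)\,\dd s\wedge\dd\alpha$, which does not vanish identically. This is a contradiction.
\end{example}

\end{document}
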